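\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\A}{\mathcal{A}_\rho}

\begin{document}

\title{The Price of Locally Computed Coarse Spaces in a Discontinuous
Galerkin Schwarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a two level additive Schwarz method can precondition a
weighted interior penalty discretization of a multiscale elliptic problem when
the coarse space is computed cell by cell. We work on uniform meshes of the unit
square with overlap $H$. The coefficients have a partition robustness indicator
below a fixed, sufficiently large constant, and harmonic averages at most $2\rho$
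on the interior coarse edges. Let $\Lambda=\eta\rho H/h$, where $\eta$ is the
penalty parameter. If each coarse cell carries $q\le H/(24h)$ functions, chosen in
any deterministic way from the coefficient within distance $H/2$ of the cell, then
the best worst-case condition number is of order $1+\min(\Lambda/q^2,H^{-2})$.
Robin problems on single cells attain it. With knowledge of the whole coefficient,
one function per cell gives order one. We then allow each cell to receive $B$ bits
about the rest of the coefficient. For small $H$, the least value of $q+B$ that
permits a bounded condition number is of order $\min(H/h,\sqrt\Lambda)$. This
lower bound also holds for randomized constructions.
\end{abstract}

\section{Introduction}

In porous media flow the conductivity $\alpha$ may change by many orders of
magnitude inside one cell of a coarse grid. A two level Schwarz method then needs a
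coarse space that follows $\alpha$. Discontinuous Galerkin (DG) formulations are
attractive here, because the coarse functions need not be continuous, so that every
coarse cell can compute its own functions without consulting its neighbors. This
paper determines what that independence costs.

Graham, Lechner and Scheichl \cite{GLS} analyzed overlapping Schwarz methods in
terms of two indicators: $\pi(\alpha)$, a weighted gradient bound for a partition
of unity, and $\gamma(\alpha)$, the largest energy of a coarse basis function.
Ma, Bj{\o}rstad, Rahman and Xu \cite{MBRX} carried this theory over to a DG
formulation and allowed $\alpha$ to jump across coarse edges. Each of their coarse
elements takes its boundary data from its own side of an edge. The two sides may
disagree, and a third indicator $\beta(\alpha)$ measures the mismatch. Their bound
for overlap $\delta$ and penalty parameter $\eta$ is
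\begin{equation}\label{eq:old}
\pi(\alpha)\max\big(\gamma(1),\beta(1)\big)\frac H\delta
+\max\big(\gamma(\alpha),\eta\beta(\alpha)\big).
\end{equation}
They also show that $\beta(\alpha)\lesssim\rho H/h$ if the harmonic averages $W_e$
of $\alpha$ along the coarse edges are $O(\rho)$ \cite[Theorems 3.2 and 3.4]{MBRX}.
Even with generous overlap, their estimate therefore contains the quantity
\[
\Lambda=\eta\rho\,\frac Hh .
\]
One may hope to remove it by better boundary data, by a few more basis functions,
or by some oversampling.

Later work enriches the coarse space with eigenfunctions, computed on single cells
\cite{EGLMS}, on edges \cite{GLR}, or on thin patches around edges \cite{EMR}. The
resulting bounds involve the first omitted eigenvalue. Structures that are connected
only away from an edge can inflate edge-based spaces, cf.\ \cite{HKKR}. The spaces
of \cite{GE,GenEO} use more information, since their restriction to one cell depends
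on $\alpha$ throughout the neighboring subdomains. All these results concern
particular constructions. The closest lower bound for arbitrary constructions that
we know is due to Ye \cite{Ye}. It states that deterministic multiscale spaces with
boundedly many functions per element, computed from boundedly many layers of
elements, have a worst-case Galerkin error that does not tend to zero with $H$. That
theorem is about approximation at fixed contrast. It gives no rate in the local
dimension and does not cover randomized constructions.

We consider uniform meshes on the unit square, overlap $\delta=H$, and all
coefficients $\alpha\ge1$ with $\pi(\alpha)\le\pi_0$ and $W_e\le2\rho$ on the
interior coarse edges. Here $\pi_0\ge2400$ is a fixed constant, and the contrast is
unrestricted. For each such coefficient there is a coarse space with one function
per cell and condition number $O(1)$. Now suppose that every cell must choose $q$
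functions, by any deterministic rule, from the coefficient within distance $H/2$ of
the cell. For $1\le q\le H/(24h)$ we prove
\begin{equation}\label{eq:main}
\inf_{\rm rules}\ \sup_\alpha\ \kappa\ \approx\
1+\min\Big(\frac{\Lambda}{q^2},\,\frac1{H^2}\Big)
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). The term $H^{-2}$ is the bound for
the method with no coarse space. Hence, for fixed $q$ and small $H$, none of the
factors $\eta$, $\rho$, $H/h$ can be improved. The upper bound is attained without
oversampling, by Robin problems on single cells. It needs no assumption on
$\gamma(\alpha)$, on $\beta(\alpha)$, or on the shape of the inclusions.

We then let each cell receive, in addition, a message of $B$ bits computed from the
whole coefficient. For small $H$, a bounded condition number on the same class
requires
\begin{equation}\label{eq:bits}
q+B\ \gtrsim\ \min\big(H/h,\sqrt\Lambda\,\big),
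\end{equation}
and this order is attained (Corollary \ref{cor:bits}). In particular, when
$\sqrt\Lambda\le H/h$ one can use $O(\sqrt\Lambda)$ functions and no message, or
nine functions and $O(\sqrt\Lambda)$ bits, and no combination is of smaller order.
The proof of \eqref{eq:bits} uses random coefficients that do not depend on the rule.

Our hard coefficients are combs whose teeth touch a coarse edge. Some teeth are
joined at their far ends, where the cell across the edge cannot see them. Using
coefficients that agree on the visible region is also the starting point of
\cite{Ye} and, for error estimators, of \cite{Li}. We select the joined teeth by an
extreme point argument of the kind used for $n$-widths \cite{Pinkus}. The upper
bounds draw on partition of unity coarse spaces \cite[Chapter 3]{TW}, on Robin local
problems as in \cite{MRCM}, and on the coding of Lipschitz functions in \cite{KT}.

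Section 2 fixes the discretization. Section 3 defines the methods and proves the
upper bounds. Section 4 constructs the combs and proves the lower bounds.

\section{Problem Setting}

We consider $-\nabla\cdot(\alpha\nabla u)=f$ in $\Omega=(0,1)^2$ with $u=0$ on
$\partial\Omega$. Let $H=1/N$ and $h=H/m$, where $N\ge8$ and $m\ge24$ is a multiple
of $8$. The \emph{cells} are the squares
\[
K_{s,r}=(sH,(s+1)H)\times(rH,(r+1)H),\qquad 0\le s,r<N .
\]
Each cell consists of $m^2$ \emph{fine squares}, and parallel diagonals cut these
into the triangles $\tau$ of $\mathcal T_h$. The coefficient is a constant
$\alpha_\tau\ge1$ on each triangle. Let $V^h$ be the space of discontinuous piecewise
linear functions, and let $I_h$ be nodal interpolation, performed triangle by
triangle. We write $X\lesssim Y$ for $X\le CY$, and $X\approx Y$ if also
$Y\lesssim X$. The constant $C$ depends on nothing except the number $\pi_0$ fixed in
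Section 3.

On a fine edge $e$ of length $h_e$ between $\tau_+$ and $\tau_-$, with outward
normals $\mathbf n_\pm$, put
\[
W_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad
[v]=v_+\mathbf n_++v_-\mathbf n_-,\qquad
\{\alpha\nabla v\}=\frac{W_e}2(\nabla v_++\nabla v_-).
\]
Note that $\min(\alpha_+,\alpha_-)\le W_e\le2\min(\alpha_+,\alpha_-)$. On
$\partial\Omega$ put $W_e=\alpha$, $[v]=v\mathbf n$ and
$\{\alpha\nabla v\}=\alpha\nabla v$. The bilinear form of \cite{CYZ,MBRX} is
\[
a_h(u,v)=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v
-\sum_e\int_e\big(\{\alpha\nabla u\}\cdot[v]+\{\alpha\nabla v\}\cdot[u]\big)
+\eta\sum_e\frac{W_e}{h_e}\int_e[u]\cdot[v].
\]
For a union $D$ of fine squares, define the energy
\[
E_D(v)=\sum_{\tau\subset D}\alpha_\tau\|\nabla v\|_{0,\tau}^2
+\eta\sum_e\frac{W_e}{h_e}\|[v]\|_{0,e}^2 ,
\]
where $e$ runs over the edges interior to $D$ and those on
$\partial D\cap\partial\Omega$. Write $E=E_\Omega$. By the Cauchy--Schwarz inequality
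and $W_e\le2\alpha_\pm$, the middle sum in $a_h(v,v)$ is at most
$C\eta^{-1/2}E(v)$ in modulus. We assume $\eta\ge\eta_0$, with an absolute constant
$\eta_0\ge1$ so large that
\[
a_h(v,v)\approx E(v),\qquad v\in V^h .
\]

We use two further facts. First, call $v_\tau(x)=v|_\tau(x)$, for a vertex $x$ of
$\tau$, a \emph{corner value}. Scaling gives
\begin{equation}\label{eq:corner}
E_D(v)\approx\sum_\tau\alpha_\tau\sum_{x,x'}\big(v_\tau(x)-v_\tau(x')\big)^2
+\eta\sum_eW_e\sum_{x}|[v](x)|^2 ,
\end{equation}
with inner sums over the vertices of $\tau$ and of $e$. Second, let $D$ be a
rectangle of fine squares with both sides comparable to $\ell$. Since $\alpha\ge1$
and $\eta W_e\ge1$, the broken Poincar\'e--Friedrichs inequalities \cite{Brenner} give
\begin{equation}\label{eq:poinc}
\|v-\bar v\|_{0,D}^2\lesssim\ell^2E_D(v).
\end{equation}
Here $\bar v$ is the mean of $v$ on $D$. It may be replaced by $0$ if a side of $D$
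lies on $\partial\Omega$.

\section{The Schwarz methods}

Let $\Omega_K'$ be the cell $K$ enlarged by $H$ on every side and intersected with
$\Omega$. Let $V_K$ consist of the functions in $V^h$ that vanish outside
$\Omega_K'$. Given a coarse space $V_0\subset V^h$, the Schwarz operator is
$T=T_0+\sum_KT_K$, where $T_0$ and $T_K$ are the $a_h$-orthogonal projections onto
$V_0$ and $V_K$. Let $C_0^2$ be the least constant such that every $u\in V^h$ has a
splitting
\[
u=u_0+\sum_Ku_K,\quad u_0\in V_0,\ u_K\in V_K,\qquad
E(u_0)+\sum_KE(u_K)\le C_0^2E(u).
\]
The best constant in this inequality, with $a_h$ in place of $E$, equals
$\lambda_{\min}(T)^{-1}$, and coloring gives $1\le\lambda_{\max}(T)\lesssim1$
\cite[Chapter 2]{TW}. Therefore $\kappa(T)\approx C_0^2$.

\medskip\noindent\textbf{The class of coefficients.}
Following \cite{GLS,MBRX}, set
\[
\pi(\alpha)=\min_{\{\chi_K\}}\max_K
H^2\big\|\alpha|\nabla\chi_K|^2\big\|_{L^\infty(\Omega)} .
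\]
The minimum is over continuous piecewise linear functions $\chi_K\ge0$ that sum to
one, with $\chi_K=0$ in $\Omega\setminus\Omega_K'$. Fix $\pi_0\ge2400$. For
$\rho\ge1$, let $\A$ be the set of coefficients with $\pi(\alpha)\le\pi_0$ and with
$W_e\le2\rho$ on every fine edge that lies between two cells. Recall that
$\Lambda=\eta\rho m$.

\medskip\noindent\textbf{Local rules.}
Let $K^+$ be $K$ enlarged by $H/2$ on every side. A \emph{local rule of dimension}
$q\ge1$ assigns to each $\alpha\in\A$ and each cell a space $X_K\subset V^h|_K$ with
$\dim X_K\le q$, in such a way that $X_K$ depends on $\alpha$ only through
$\alpha|_{K^+}$. Its coarse space is
\[
V_0=\{v\in V^h:\ v|_K\in X_K\text{ for all }K\}.
\]
The rule may depend on $K,H,h,\eta,\rho$, and its computational cost is unrestricted.
It is \emph{one-sided} if only $\alpha|_K$ is used. In a rule \emph{with $B$-bit
messages}, $X_K$ may also depend on a word $\mu_K(\alpha)\in\{0,1\}^B$, which is an
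arbitrary function of the whole coefficient.

\begin{rem}\label{rem:scope}
{\rm Shrinking $V_0$ or the spaces $V_K$ cannot decrease $C_0$. Our lower bounds
therefore hold for all subspaces of $V_0$, such as conforming ones, and for every
smaller overlap, including none. With two coarse triangles per cell, the space of
\cite{MBRX} comes from a one-sided rule with $q=6$. This remains so for any other
boundary data computed on one side. The oscillatory space of \cite{GLS} and the
spaces of \cite{EGLMS,GLR,EMR}, with a prescribed number of eigenfunctions, are also
covered. The spaces of \cite{GE,GenEO} are not.}
\end{rem}

\subsection{Analysis}

Let $\alpha\in\A$, and let $\{\chi_K\}$ attain $\pi(\alpha)$. Write $L\sim K$ if $L$
is one of the at most eight neighbors of $K$. For $u\in V^h$, let $\bar u_K$ be the
mean of $u$ on $\Omega_K'$ if the closure of $\Omega_K'$ does not meet
$\partial\Omega$, and let $\bar u_K=0$ otherwise. Put
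\[
z=\sum_K\bar u_K\chi_K,\qquad d_K^2=\sum_{L\sim K}(\bar u_L-\bar u_K)^2 .
\]
The function $z$ is continuous and vanishes on $\partial\Omega$. On each cell $K$,
\begin{equation}\label{eq:z}
z=\bar u_K+\sum_{L\sim K}(\bar u_L-\bar u_K)\chi_L,\qquad
\alpha|\nabla z|^2\lesssim H^{-2}d_K^2 .
\end{equation}

\begin{lem}\label{lem:pu}
There are $u_K\in V_K$ with $u=z+\sum_Ku_K$ and
\[
E(z)+\sum_Kd_K^2+\sum_KE(u_K)\lesssim E(u).
\]
In particular, $\kappa(T)\lesssim1$ for $V_0={\rm span}\{\chi_K\}$. Moreover,
$\kappa(T)\lesssim H^{-2}$ for every $V_0$.
\end{lem}

\begin{proof}
By \eqref{eq:poinc}, $\|u-\bar u_K\|_{0,\Omega_K'}^2\lesssim H^2E_{\Omega_K'}(u)$.
For $L\sim K$ the cell $K$ lies in both $\Omega_K'$ and $\Omega_L'$, so that
$(\bar u_L-\bar u_K)^2\lesssim E_{\Omega_K'}(u)+E_{\Omega_L'}(u)$. This bounds
$\sum_Kd_K^2$, and \eqref{eq:z} then bounds $E(z)$.

Take $u_K=I_h(\chi_K(u-\bar u_K))$. These functions sum to $u-z$. On each triangle,
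\[
\|\nabla u_K\|_{0,\tau}^2\lesssim\|\nabla u\|_{0,\tau}^2
+|\nabla\chi_K|^2\|u-\bar u_K\|_{0,\tau}^2 .
\]
On each edge, including those on $\partial\Omega$, the jump $[u_K]$ is the linear
interpolant of $\chi_K[u]$. Hence
\[
E(u_K)\lesssim E_{\Omega_K'}(u)+H^{-2}\|u-\bar u_K\|_{0,\Omega_K'}^2
\lesssim E_{\Omega_K'}(u),
\]
and we sum over $K$. For the last claim, take $u_0=0$ and $u_K=I_h(\chi_Ku)$, and use
\eqref{eq:poinc} on $\Omega$.
\end{proof}

\subsection{Robin boundary conditions}

Let $\Gamma_K=\partial K\setminus\partial\Omega$ and $\sigma=\eta\rho/h$. For
$g\in L^2(\Gamma_K)$, let $R_Kg$ be the minimizer over $v\in V^h|_K$ of
\[
J_K(v;g)=E_K(v)+\sigma\|v-g\|_{0,\Gamma_K}^2 .
\]
This is a discrete Robin problem on $K$. Its solution is unique and linear in $g$,
and it depends on $\alpha|_K$ only. Given spaces $G_K$ of boundary data, we take
$X_K=R_KG_K$.

\begin{lem}\label{lem:robin}
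Let $\alpha\in\A$. Suppose that for every $u$ and $K$ there is $g_K\in G_K$ with
$\|z-g_K\|_{0,\Gamma_K}^2\le\varepsilon^2Hd_K^2$. Then
$\kappa(T)\lesssim1+\Lambda\varepsilon^2$.
\end{lem}

\begin{proof}
Put $v_K=R_Kg_K$. By minimality, \eqref{eq:z} and $\sigma H=\Lambda$,
\[
J_K(v_K;g_K)\le J_K(z;g_K)\lesssim(1+\Lambda\varepsilon^2)d_K^2 .
\]
Let $y_K\in V_K$ equal $z-v_K$ on $K$ and zero elsewhere. Since
$\eta W_e/h_e\le2\sigma$ on $\Gamma_K$,
\[
E(y_K)\le E_K(z-v_K)+2\sigma\|z-v_K\|_{0,\Gamma_K}^2
\lesssim J_K(z;g_K)+J_K(v_K;g_K).
\]
The function $u_0=z-\sum_Ky_K$ equals $v_K$ on $K$, so it lies in $V_0$. Also
$E(u_0)\lesssim E(z)+\sum_KE(y_K)$. By Lemma \ref{lem:pu}, the splitting
$u=u_0+\sum_K(u_K+y_K)$ has total energy $\lesssim(1+\Lambda\varepsilon^2)E(u)$.
\end{proof}

\begin{thm}\label{thm:upper}
The following bounds hold for all $\alpha\in\A$.
\begin{itemize}
\item[\rm(i)] For every $q\ge1$ there is a one-sided rule of dimension $q$ with
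\[
\kappa(T)\lesssim1+\min(\Lambda/q^2,H^{-2}).
\]
\item[\rm(ii)] There is a one-sided rule of dimension $4H/h$ with $\kappa(T)\lesssim1$.
\item[\rm(iii)] For every $B\ge0$ there is a one-sided rule of dimension $9$ with
$B$-bit messages such that $\kappa(T)\lesssim1+\Lambda/(1+B)^2$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Divide $\partial K$ into $q$ arcs of equal length. Let $G_K$ consist of the step
functions on these arcs, restricted to $\Gamma_K$. By \eqref{eq:z} and $\alpha\ge1$,
the function $z$ has Lipschitz constant $\lesssim d_K/H$ on $\overline K$. So
Lemma \ref{lem:robin} applies with $\varepsilon\lesssim1/q$. The bound $H^{-2}$ is in
Lemma \ref{lem:pu}.

(ii) Use the continuous piecewise linear functions on $\partial K$. Then
$\varepsilon=0$.

(iii) Divide $\partial K$ into $k$ equal arcs. For each $L\sim K$, round the values
of $\chi_L$ at their midpoints to multiples of $1/k$. This defines a step function
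$g_L$ with $|\chi_L-g_L|\lesssim1/k$ on $\partial K$. Consecutive values of $g_L$
differ by $O(1)$ multiples of $1/k$, so $O(k)$ bits describe all the $g_L$. Send
these bits to $K$, and let $G_K={\rm span}\{1,\,g_L:L\sim K\}$. Replacing $\chi_L$ by
$g_L$ in \eqref{eq:z} gives $\varepsilon\lesssim1/k$. If $B$ exceeds a suitable
constant, we can choose $k\approx B$. Otherwise we use (i) with $q=1$.
\end{proof}

\section{Examples and Lower Bounds}

\subsection{Comb coefficients}

Fix $\ha\ge\Lambda$ and an integer $n$ with $1\le n\le m/12$. Put $M=m/2-1$ and
$\ell=M/n$. Then $M\ge m/3$ and $\ell\ge4$. Let $\theta$ be the continuous piecewise
linear function that vanishes outside $(0,1)$, equals $1$ on $[\frac18,\frac38]$,
equals $-1$ on $[\frac58,\frac78]$, and is linear on the three remaining subintervals.
For $c\in[-1,1]^n$ define
\[
\theta_k(j)=\theta\Big(\frac j\ell-k+1\Big),\qquad
w_j=\sum_{k=1}^nc_k\theta_k(j),\qquad 0\le j\le M .
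\]
Then
\begin{equation}\label{eq:w}
w_0=w_M=0,\qquad|w_j|\le1,\qquad|w_j-w_{j-1}|\le8/\ell .
\end{equation}
We call the index $j\in\{1,\dots,M-1\}$ \emph{open} if $w_j=1$, and \emph{closed}
otherwise. We call $c$ \emph{admissible} if at least $n/2$ of its entries are $\pm1$.
Each such entry produces at least $\lfloor\ell/4\rfloor\ge\ell/8$ open indices. An
admissible vector therefore has at least $M/16\ge m/48$ open indices.

\begin{exm}\label{ex:comb}
A cell $K=K_{s,r}$ is \emph{active} if $r\equiv1\pmod3$. Let $K^-$ be the cell below
it. Label the fine squares of $K$ by $(i,l)$, with column $i$ and row $l$ between $1$
and $m$. Row $l=0$ is the top fine row of $K^-$. The rows $m/2<l\le3m/4$ form the
\emph{bar}. Choose an admissible vector $c^K$ for each active cell, and define
$\alpha$ as follows (Figure \ref{fig:comb}).
\begin{itemize}
\item For $1\le j\le M$, \emph{tooth} $j$ consists of the squares $(2j,l)$ with
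$1\le l\le3m/4$, and has $\alpha=\ha$. Its \emph{tip} $(2j,0)$ has $\alpha=\rho$.
\item In the bar, $\alpha=\ha$ in column $m-1$, and in column $2j+1$ for every index
$j$ that is closed for $c^K$.
\item In the bar, $\alpha=\ha$ on $(1,l)$ for odd $l$ and on $(m,l)$ for even $l$. The
other bar squares of columns $1$ and $m$ have $\alpha=\rho$.
\item Everywhere else, $\alpha=1$.
\end{itemize}
\end{exm}

\begin{figure}[htb]
\begin{verbatim}
        o # # # . # # # # # . # # # # #
        # # # # . # # # # # . # # # # o     bar
        o # # # . # # # # # . # # # # #
        # # # # . # # # # # . # # # # o
        . # . # . # . # . # . # . # . .
        . # . # . # . # . # . # . # . .     rows 1,...,m/2
        . # . # . # . # . # . # . # . .
        -------------------------------     coarse edge
        . o . o . o . o . o . o . o . .     tips
\end{verbatim}
\caption{Sketch of an active cell with two open indices. The symbols \texttt{\#},
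\texttt{o} and \texttt{.} stand for $\ha$, $\rho$ and $1$.}\label{fig:comb}
\end{figure}

The vectors $c^K$ affect only the bars, and no bar meets the interior of any set
$(K^-)^+$. Thus \emph{the coefficient seen by $K^-$ is the same for all choices of
these vectors.} The checkerboard in columns $1$ and $m$ will make it expensive for a
function to change across a vertical coarse edge.

\begin{lem}\label{lem:class}
The coefficients of Example \ref{ex:comb} belong to $\A$. For each of them there is
$u\in V^h$ with $E(u)\lesssim1$ that equals
\[
p_{s,r}=H\max\big(0,\min(s-1,\,r-1,\,N-2-s,\,N-2-r)\big)
\]
on the first tooth of every active cell $K_{s,r}$.
\end{lem}

\begin{proof}
Every fine edge between two cells has $\alpha\le\rho$ on at least one side, so
$W_e\le2\rho$.

For each coarse row $r$ we define a continuous nondecreasing function $F_r$ on
$[0,1]$ with $F_r(sH)=s$. In an active row, $F_r$ increases linearly, by equal
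amounts, across the columns $2j+1$ of a cell for which $j$ is open, and it is constant
on all other columns. In the other rows, $F_r(x)=x/H$. In both cases
$F_r'\le48/H$. Let $G(y)$ increase linearly from $r$ to $r+1$ on
$[(r+\frac34)H,(r+\frac78)H]$, for each $r$, and be constant in between. Let
$\psi_s(t)=\max(0,1-|t-s|)$ for $0\le s<N$, except that $\psi_{N-1}=1$ on $[N-1,N]$.
Define
\[
\chi_{K_{s,r}}=I_h\big(\psi_s(F_r(x))\,\psi_r(G(y))\big).
\]
These functions form a partition of unity with the required supports. Their partial
derivatives are difference quotients along fine edges, so they are bounded by $48/H$
and $8/H$.

A fine square with $\alpha>1$ lies in a strip $rH-h\le y\le(r+\frac34)H$ with $r$
active. There $G=r$, and $F_r$ is constant on the square. All $\chi_K$ are therefore
constant on it. Hence $\pi(\alpha)\le48^2+8^2<2400$.

Finally take $u=\sum_{s,r}p_{s,r}\chi_{K_{s,r}}$. It is continuous and vanishes on
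$\partial\Omega$. Neighboring values $p_{s,r}$ differ by at most $H$, so
$\alpha|\nabla u|^2\lesssim1$, as in \eqref{eq:z}. On the first tooth of an active
cell $K_{s,r}$ we have $F_r=s$ and $G=r$, and hence $u=p_{s,r}$.
\end{proof}

\subsection{Analysis}

Let $K$ be active and $v\in V^h$. Let $f_j=f_j^K(v)$ be the mean of $v$ over the part
of tooth $j$ that lies in the bar. Let $t_j$ be the mean of the trace of $v|_{K^-}$
over the fine edge between tooth $j$ and its tip. Write $\Delta f_j=f_{j+1}-f_j$, and
similarly for other sequences. Let $f_0^K=f_M^{K'}$ if $K$ has a left neighbor $K'$,
and let $f_0^K=0$ otherwise. We abbreviate $\mathcal E_K=E_{\Omega_K'}(v)$.

\begin{lem}\label{lem:net}
For every $v\in V^h$,
\begin{align}
\eta\rho\sum_{j=1}^M(t_j-f_j)^2&\lesssim\mathcal E_K,\label{eq:n1}\\
m\sum_{j=1}^{M-1}(\Delta f_j)^2+\Lambda m\sum_{j\ {\rm closed}}(\Delta f_j)^2
&\lesssim\mathcal E_K,\label{eq:n2}\\
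\Lambda(f_1-f_0)^2&\lesssim\mathcal E_K.\label{eq:n3}
\end{align}
\end{lem}

\begin{proof}
Let $v_Q$ be the mean of $v$ on a fine square $Q$. By \eqref{eq:corner} and
$\eta\ge1$, every corner value in $Q$ is within $C(E_Q(v)/\alpha_Q)^{1/2}$ of $v_Q$.
Using \eqref{eq:corner} once more on a side of $Q$, we obtain
\begin{equation}\label{eq:sq}
\min(\alpha_Q,\alpha_{Q'})(v_Q-v_{Q'})^2\lesssim E_{Q\cup Q'}(v),\qquad
\alpha_Qv_Q^2\lesssim E_Q(v).
\end{equation}
The first inequality holds if $Q$ and $Q'$ share a side, and the second if $Q$ has a
side on $\partial\Omega$.

Let $Q=(2j,1)$. The edge between $Q$ and its tip has $W_e\ge\rho$, and
$\alpha_Q\ge\eta\rho$. So $\eta\rho(t_j-v_Q)^2$ is bounded by a constant times the
energy of these two squares. Adding \eqref{eq:sq} along the tooth bounds
$(v_Q-f_j)^2$ by $Cm/\ha$ times the energy of the tooth. Since
$\eta\rho m\le\ha$, summation over $j$ gives \eqref{eq:n1}.

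In each bar row, apply \eqref{eq:sq} to the three squares in columns $2j$, $2j+1$ and
$2j+2$. Their coefficient is at least $1$, and is $\ha\ge\Lambda$ if $j$ is closed.
Summing over the $m/4$ rows and using Jensen's inequality gives \eqref{eq:n2}.

For \eqref{eq:n3}, group the bar rows in consecutive pairs. If $K'$ exists, then
column $m$ of $K'$ and column $1$ of $K$ meet each pair in a $2\times2$ block $D$. Two
squares $Q,Q'$ of $D$ have coefficient $\ha$, and they touch at its center. All fine
edges at the center have $W_e\ge\rho$. Going around the center and using
\eqref{eq:corner}, we get
\[
\eta\rho(v_Q-v_{Q'})^2\lesssim E_D(v).
\]
Within the same pair of rows, $Q$ and $Q'$ are joined to the last tooth of $K'$ and to
the first tooth of $K$ by chains of boundedly many squares with coefficient $\ha$.
So in each bar row, $\eta\rho$ times the squared difference of the means on these two
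teeth is bounded by $C$ times the energy of the pair of rows in $K'\cup K$. Jensen's
inequality gives \eqref{eq:n3}. If $K'$ does not exist, use the second inequality in
\eqref{eq:sq} on the square of column $1$ with coefficient $\ha$.
\end{proof}

Define $y(v)\in\mathbb R^n$ by
\[
y_k(v)=\sum_{j=1}^{M-1}\theta_k(j)\Delta t_j .
\]
This vector is a linear function of $v|_{K^-}$. Put $Y_K=y(X_{K^-})$, and let $P_K$ be
the orthogonal projection of $\mathbb R^n$ onto $Y_K$. We write $|\cdot|$ for the
Euclidean norm.

\begin{lem}\label{lem:key}
For every coefficient of Example \ref{ex:comb} and any spaces $X_K$,
\[
\frac1{\kappa(T)}\lesssim H^2+\frac{n^2}\Lambda
+\frac{H^2}n\sum_{K\ {\rm active}}|P_Kc^K|^2 .
\]
\end{lem}

\begin{proof}
\textbf{One cell.} Let $v\in V_0$, let $K$ be active, and put $c=c^K$ and
$b_j=t_j-f_j$. Since $w_j=1$ at the open indices,
\[
f_M-f_1=\sum_{j\ \rm closed}(1-w_j)\Delta f_j-\sum_{j=1}^{M-1}w_j\Delta b_j
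+\sum_{j=1}^{M-1}w_j\Delta t_j=I_1-I_2+I_3 .
\]
By \eqref{eq:n2},
\[
I_1^2\le4M\sum_{j\ \rm closed}(\Delta f_j)^2\lesssim\mathcal E_K/\Lambda .
\]
Summation by parts gives $I_2=\sum_{j=1}^M(w_{j-1}-w_j)b_j$. By \eqref{eq:w} and
\eqref{eq:n1},
\[
I_2^2\lesssim\frac M{\ell^2}|b|^2\lesssim\frac{n^2}\Lambda\mathcal E_K .
\]
Since $y(v)\in Y_K$, we have $I_3=c\cdot y(v)=P_Kc\cdot y(v)$. Moreover,
\[
y_k(v)=\sum_{j=1}^{M-1}\theta_k(j)\Delta f_j
+\sum_{j=1}^M\big(\theta_k(j-1)-\theta_k(j)\big)b_j .
\]
Each sum has $O(\ell)$ nonzero terms, and each $j$ occurs for at most two values of
$k$. Therefore, by \eqref{eq:n1} and \eqref{eq:n2},
\[
|y(v)|^2\lesssim\ell\,|\Delta f|^2+\ell^{-1}|b|^2
\lesssim\Big(\frac1n+\frac n\Lambda\Big)\mathcal E_K .
\]
Using $|P_Kc|^2\le n$ and \eqref{eq:n3}, we arrive at
\begin{equation}\label{eq:cell}
|f_1-f_0|+|f_M-f_1|\lesssim(r_K\mathcal E_K)^{1/2},\qquad
r_K=\frac{n^2}\Lambda+\frac{|P_Kc^K|^2}n .
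\end{equation}

\textbf{The coarse component.} Consider the linear functional
\[
\Phi(v)=H^2\sum_{K\ \rm active}f_1^K(v).
\]
For $v\in V_0$, add the inequalities \eqref{eq:cell} along an active row, starting
from $f_0=0$ at $\partial\Omega$. Every $|f_1^K|$ in that row is then bounded by $C$
times the sum of $(r_L\mathcal E_L)^{1/2}$ over its $N$ cells $L$. Hence
\begin{equation}\label{eq:coarse}
|\Phi(v)|\lesssim H\sum_{K\ \rm active}(r_K\mathcal E_K)^{1/2}
\lesssim H\Big(\sum_{K\ \rm active}r_K\Big)^{1/2}E(v)^{1/2}.
\end{equation}

\textbf{The local components.} Let $v\in V_L$. Start at a bar square $Q$ of a first
tooth in $\Omega_L'$ and move left. Within $3m$ steps we leave $\Omega_L'$ or reach
$\partial\Omega$. By \eqref{eq:sq}, $v_Q^2$ is at most $Cm$ times the energy of that
fine row. Averaging over the $m/4$ bar rows gives $f_1^K(v)^2\lesssim E(v)$. Only
boundedly many cells $K$ contribute, so
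\begin{equation}\label{eq:local}
|\Phi(v)|\lesssim H^2E(v)^{1/2},\qquad v\in V_L .
\end{equation}

\textbf{Conclusion.} The function $u$ of Lemma \ref{lem:class} has $E(u)\lesssim1$ and
$\Phi(u)=H^2\sum_{\rm active}p_{s,r}\gtrsim1$. For any splitting
$u=u_0+\sum_Lu_L$, the bounds \eqref{eq:coarse} and \eqref{eq:local} and the
Cauchy--Schwarz inequality over the $H^{-2}$ cells give
\[
1\lesssim\Phi(u)^2\lesssim\Big(H^2+H^2\sum_{K\ \rm active}r_K\Big)
\Big(E(u_0)+\sum_LE(u_L)\Big).
\]
Thus $C_0^{-2}\lesssim H^2+H^2\sum_{K\ \rm active}r_K$, which is the claim.
\end{proof}

\subsection{Lower bound for local rules}

\begin{thm}\label{thm:lower}
Let $1\le q\le H/(24h)$ and $\ha\ge\Lambda$. For every local rule of dimension $q$
there is $\alpha\in\A$, with values in $\{1,\rho,\ha\}$, for which
\[
\kappa(T)\gtrsim1+\min(\Lambda/q^2,H^{-2}).
\]
\end{thm}

\begin{proof}
Take $n=2q$ in Example \ref{ex:comb}. The spaces $X_{K^-}$, and hence the spaces
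$Y_K$, are the same for all admissible choices of the vectors. Also $\dim Y_K\le q$.
Choose $c^K$ to be an extreme point of the nonempty compact convex set
$Y_K^\perp\cap[-1,1]^n$.

Suppose that more than $q$ entries of $c^K$ lay in $(-1,1)$. Then some nonzero vector
of $Y_K^\perp$ would be supported on those entries. We could add and subtract a small
multiple of it without leaving the set, which contradicts extremality. So at least
$n-q=n/2$ entries are $\pm1$, and $c^K$ is admissible.

Since $P_Kc^K=0$, Lemma \ref{lem:key} gives
$\kappa(T)^{-1}\lesssim H^2+q^2/\Lambda$. Finally, $\kappa(T)\ge1$.
\end{proof}

Together with Theorem \ref{thm:upper}(i), this proves \eqref{eq:main}. For $\rho=1$
the hard coefficient takes only two values.

\begin{rem}
{\rm The class $\A$ does not restrict $W_e$ on the diagonals that cut the cells into
the coarse triangles of \cite{MBRX}. The combs are constant on fine squares, and hence
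continuous across these diagonals. The diagonals therefore contribute nothing to
$\beta(\alpha)$ for the basis of \cite{MBRX}.}
\end{rem}

\subsection{Random coefficients and messages}

In Theorem \ref{thm:lower} the coefficient is chosen after the rule. We now choose it
at random, and allow messages.

\begin{thm}\label{thm:random}
Let $1\le n\le H/(12h)$ and $\ha\ge\Lambda$. In Example \ref{ex:comb}, let all entries
of all vectors $c^K$ be independent and uniform on $\{-1,1\}$. Then $\alpha\in\A$, and
every local rule of dimension $q$ with $B$-bit messages satisfies
\[
\mathbb E\,\frac1{\kappa(T)}\lesssim H^2+\frac{n^2}\Lambda+\frac{q+B}n .
\]
The same holds for rules that use random numbers independent of $\alpha$, even if all
cells share them.
\end{thm}

\begin{proof}
By conditioning on the random numbers, we may assume that the rule is deterministic.
Fix an active cell $K$ and write $c=c^K$. The space $X_{K^-}$ is determined by the
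message sent to $K^-$. So $P_K$ always belongs to a fixed list of at most $2^B$
orthogonal projections $P$, each of rank at most $q$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For a fixed $P$, the
inequality $\cosh x\le e^{x^2/2}$ gives
\[
\mathbb E_c\,e^{|Pc|^2/4}=\mathbb E_g\mathbb E_c\,e^{c\cdot Pg/\sqrt2}
\le\mathbb E_g\,e^{|Pg|^2/4}\le2^{q/2}.
\]
Summing over the list and applying Jensen's inequality, we find
\[
\exp\big(\tfrac14\mathbb E|P_Kc|^2\big)\le2^{B+q/2},\qquad\text{so that}\qquad
\mathbb E|P_Kc|^2\le(4B+2q)\ln2 .
\]
It remains to take expectations in Lemma \ref{lem:key}.
\end{proof}

\begin{cor}\label{cor:bits}
There is a constant $C$ with the following property. Let $\kappa_0\ge1$ and
$H^{-2}\ge C\kappa_0$. Suppose that a possibly randomized local rule of dimension $q$
with $B$-bit messages achieves $\kappa(T)\le\kappa_0$, with probability at least
$1/2$, for each $\alpha\in\A$. Then
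\[
q+B\gtrsim\kappa_0^{-3/2}\min\big(H/h,\sqrt\Lambda\,\big).
\]
Conversely, $\kappa(T)\lesssim1$ on $\A$ is achieved by a deterministic one-sided rule
with $B=0$ and $q\lesssim\min(H/h,\sqrt\Lambda)$, and by one with $q=9$ and
$B\lesssim\sqrt\Lambda$.
\end{cor}

\begin{proof}
Let $C_1$ be the constant in Theorem \ref{thm:random}. Take $C=6C_1$ and
\[
n=\Big\lfloor\min\Big(\frac m{12},\sqrt{\frac\Lambda{6C_1\kappa_0}}\,\Big)\Big\rfloor .
\]
If $n=0$, then $\Lambda\lesssim\kappa_0$, and the claim follows from $q\ge1$.
Otherwise Theorem \ref{thm:random} gives
\[
\frac1{2\kappa_0}\le\frac1{6\kappa_0}+\frac1{6\kappa_0}+C_1\frac{q+B}n .
\]
Hence $q+B\gtrsim n/\kappa_0$, while
$n\gtrsim\kappa_0^{-1/2}\min(m,\sqrt\Lambda)$. The converse statements follow from
Theorem \ref{thm:upper}.
\end{proof}

\section{Conclusions}

On the class $\A$, the order $\eta\rho H/h$ that enters \eqref{eq:old} through the
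jump indicator is the cost of computing the coarse space locally. When $H^{-2}$ is at
least of that order, no choice of boundary data avoids it, and neither does
oversampling by half a cell. Using $q\le H/(24h)$ functions per cell gains a factor of
order $q^2$ and no more. By Remark \ref{rem:scope}, the lower bounds also apply to the
nonoverlapping method, whose dependence on $W_e$ was left as a question in
\cite{MBRX}. No local rule with $q\le H/(24h)$ has a condition number bounded in terms
of $\eta$ and $H/h$ alone.

For rules with messages or randomization, we have found the threshold for a bounded
condition number. Below that threshold, Theorems \ref{thm:upper} and \ref{thm:random}
do not match, and the exact rate remains open. So do the sharp dependence on a smaller
overlap and the three-dimensional case.

\end{document}
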